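# A Contraction Proof of the Fixed Point Theorem for a Gene Pool GA with Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Wright, Rowe, Poli and Stephens on the infinite population model of a genetic algorithm with gene pool recombination, proportional selection and bitwise mutation. The theorem says that for a nonnegative, nonzero linear fitness function and a mutation rate $0<\mu<1/2$, the model has exactly one fixed point, which is asymptotically stable. We show that once the neutral positions are set aside, the allele frequency recurrence contracts an explicit norm by the factor $1-2\mu$ on an invariant cube. Existence, uniqueness and stability all follow from this estimate. Under the same assumptions, we also obtain convergence from every population of positive average fitness, and a time-to-convergence bound from the uniform population.

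## 1 Introduction

The first questions about a dynamical system model of a genetic algorithm are how many fixed points it has and whether they attract. In the Vose model [8] these questions involve $2^\ell$ variables, where $\ell$ is the string length. Gene pool recombination, due to Voigt and Mühlenbein [7], makes the bits of a string independent in every generation, so that only the $\ell$ allele frequencies matter. Mühlenbein [6] studied the resulting recurrence without mutation, as a model of the Univariate Marginal Distribution Algorithm.

Wright, Rowe, Poli and Stephens [9] included mutation. Their main result (theorem 14 of [9]) is that for linear fitness the model has a single fixed point, and that it is asymptotically stable. They derive the recurrence in the Walsh basis, solve a quadratic equation for each coordinate of a fixed point, and rule out one of the two roots. They then compute the differential, simplify it using the fixed point equations, and estimate its eigenvalues by Gershgorin's theorem. We know of no other published proof.

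Related models have been treated by finding a function that is monotone along trajectories. Hofbauer [5] does this for one locus when the mutation rates depend only on the target allele. Clayton and Evans [3] do it for a continuous-time multilocus model without back mutation. Brookes and others [2] identify many infinite population estimation of distribution algorithms with the EM algorithm, which also supplies such a function.

Our approach is more direct. We subtract the recurrence at one point from the recurrence at another and apply the triangle inequality. In a suitable norm this shows that the recurrence is a contraction. No Walsh transforms, derivatives or eigenvalues are needed, and the fixed point equations are never solved. The only outside result used is Banach's contraction principle [1].

The mechanism behind the estimate is well known: a map that preserves order and total mass does not increase $L^1$ distances (see Crandall and Tartar [4]). The contribution here is the observation that selection in this model has that structure once the average fitness, with its sign reversed, is added as an extra coordinate.

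The results are stated in sections 3 and 4 and proved in the appendix.

## 2 Notation

Let $\Omega=\{0,1\}^\ell$, and write the bits of $i\in\Omega$ as $i_1,\dots,i_\ell$. Let $s_k(i)=2i_k-1$, so that $s_k$ takes the values $\pm1$. Sums and products over $k$ run from $1$ to $\ell$ unless other limits are shown.

A population is a probability vector $x$ indexed by $\Omega$, and $\Lambda$ is the simplex of all populations. The allele frequencies of $x$ are recorded by the vector $m(x)\in[-1,1]^\ell$, where

$$m(x)_k=\sum_{i\in\Omega}x_i\,s_k(i).$$

Thus, the frequency of a 1 at position $k$ is $(1+m(x)_k)/2$. These coordinates are the negatives of the rescaled order 1 Walsh coefficients $\widehat z$ of [9].

For $z\in[-1,1]^\ell$, define the population $P(z)$ by

$$P(z)_i=\prod_k\frac{1+z_ks_k(i)}{2}.$$

This population is in linkage equilibrium: under $P(z)$, the $s_k$ are independent with means $z_k$.

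A fixed point is *asymptotically stable* if, for each neighborhood $V$ of it, all trajectories that start sufficiently near it stay in $V$ and converge to it.

Throughout the paper, the mutation rate satisfies $0<\mu<1/2$, and $\rho=1-2\mu$.

## 3 The Gene Pool Model in Allele Frequencies

**Definition 1** *A fitness vector $f$ is* **linear** *if*

$$f_i=c+\sum_k b_k\,i_k,$$

*where $c,b_1,\dots,b_\ell$ are nonnegative and not all zero.*

The sign conditions are those of [9], and they lose no generality. Proportional selection requires a nonnegative fitness that is not identically zero. A negative $b_k$ is removed by renaming the two alleles at position $k$, and then $c$ is the least fitness.

Put $a_k=b_k/2$ and

$$\phi(z)=c+\sum_k a_k(1+z_k).$$

Since $f=c+\sum_k a_k(1+s_k)$, the average fitness of any population $x$ is $f^Tx=\phi(m(x))$.

### 3.1 The three operators

The model is the map $\mathcal G=\mathcal U\circ\mathcal F\circ\mathcal M$, whose factors are as follows.

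1. Gene pool recombination is $\mathcal M(x)=P(m(x))$.
2. Proportional selection is $\mathcal F(x)_i=f_ix_i/f^Tx$.
3. Mutation $\mathcal U$ is the linear map induced by flipping each bit independently with probability $\mu$.

Recombination preserves average fitness, so $\mathcal G$ is defined exactly on

$$\Lambda_f=\{x\in\Lambda: f^Tx>0\}.$$

This set is open in $\Lambda$, and it is all of $\Lambda$ if $c>0$. Every string has positive frequency after mutation, so $\mathcal U$ takes its values in $\Lambda_f$.

### 3.2 The recurrence

Let $D=\{z\in[-1,1]^\ell:\phi(z)>0\}$, and let $\mathcal H=\mathcal U\circ\mathcal F\circ P$. This is a continuous map from $D$ to $\Lambda_f$, and $\mathcal G=\mathcal H\circ m$. The allele frequencies therefore evolve under the map $g=m\circ\mathcal H$ from $D$ to $D$, and

$$m\circ\mathcal G=g\circ m,\qquad \mathcal G^{t+1}=\mathcal H\circ g^t\circ m\quad(t\ge0). \tag{1}$$

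Up to the change of sign, the following formula is equation (1) of [9]. The appendix derives it directly.

**Lemma 2** *If fitness is linear and $z\in D$, then $|g(z)_k|\le\rho$ and*

$$g(z)_k=\rho\left(z_k+\frac{a_k(1-z_k^2)}{\phi(z)}\right). \tag{2}$$

*In particular, $g(z)_k\ge\rho z_k$.*

## 4 Linear fitness and the contraction property

Let $K=[0,1]^\ell$. This cube describes the populations in which allele 1 has frequency at least $1/2$ at every position. When all the $a_k$ are positive, we have $K\subseteq D$, and

$$\|h\|=\sum_k a_k|h_k|+\Big|\sum_k a_kh_k\Big|$$

is a norm on $\mathbb R^\ell$. The last term of $\|y-z\|$ is the difference $|\phi(y)-\phi(z)|$ in average fitness.

**Lemma 3** *Suppose that fitness is linear and that $a_k>0$ for all $k$. Then $g$ maps $K$ into the interior of $K$, and*

$$\|g(y)-g(z)\|\le\rho\,\|y-z\|\qquad\text{for all }y,z\in K.$$

A position with $a_k=0$ is neutral and evolves separately from the others. Thus, the lemma gives the whole theorem of [9], including the cases of zero weights and $c=0$.

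**Theorem 4** *Let $f$ be linear in the sense of definition 1, and let $0<\mu<1/2$. Then $\mathcal G$ has exactly one fixed point $x^*$, and $x^*$ is asymptotically stable in $\Lambda$.*

### 4.1 Convergence

Theorem 4 describes only the trajectories that start near $x^*$. The same estimate controls the others.

**Corollary 5** *Under the assumptions of theorem 4, $\mathcal G^t(x)\to x^*$ for every population $x$ with $f^Tx>0$.*

**Corollary 6** *Under the assumptions of theorem 4, let $x(0)$ be the uniform population and let $x(t)=\mathcal G^t(x(0))$. Then*

$$|f^Tx(t)-f^Tx^*|\le(1-2\mu)^t\,|f^Tx(0)-f^Tx^*|.$$

*If $\mu=\alpha/\ell$ and $0<\epsilon<1$, the factor $(1-2\mu)^t$ is less than $\epsilon$ whenever*

$$t>\frac{-\ell\ln\epsilon}{2\alpha}.$$

### 4.2 The ONEMAX problem

For ONEMAX, $c=0$ and every $a_k$ is $1/2$. If all coordinates of $z\in K$ equal $w$, then by (2) all coordinates of $g(z)$ equal

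$$\rho\left(1-\frac1\ell\right)w+\frac\rho\ell .$$

Distances along the diagonal of $K$ are therefore multiplied by exactly $\rho(1-1/\ell)$. It follows that the constant $\rho$ in lemma 3 cannot be replaced by a smaller one that is independent of $\ell$.

This one-variable recurrence is solved in [9], where it gives a time bound with $1+2\alpha$ in place of $2\alpha$. That bound is sharper for ONEMAX, while corollary 6 holds for all linear fitness functions and does not depend on their weights.

## 5 Discussion and Conclusion

The fixed point theorem for linear fitness rests on two facts about the cube $K$. Selection after gene pool recombination does not increase distances in the norm $\|\cdot\|$, and mutation multiplies them by $1-2\mu$. This replaces both the analysis of roots and the analysis of eigenvalues in [9].

It also avoids a step that the earlier argument leaves implicit. The root formula in the proof of lemma 13 of [9] contains the average fitness at the unknown fixed point. To obtain existence and uniqueness from that formula, one must still show that the resulting equation for the average fitness has exactly one solution. Here the contraction principle gives existence and uniqueness together with stability.

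The results concern the infinite population model only. Some restriction on the fitness function is also necessary, since the gene pool GA can have two stable fixed points on the needle-in-the-haystack function [10].

## 6 Appendix

**Proof of lemma 2:** Take expectations with respect to $P(z)$. The $s_k$ are independent, with means $z_k$ and variances $1-z_k^2$. Hence $E[f]=\phi(z)$ and $\operatorname{Cov}(f,s_k)=a_k(1-z_k^2)$. The mean of $s_k$ after selection is

$$\frac{E[fs_k]}{E[f]}=z_k+\frac{a_k(1-z_k^2)}{\phi(z)}.$$

As the mean of a $\pm1$ variable, it lies in $[-1,1]$. Mutation reverses the sign of $s_k$ with probability $\mu$, and so multiplies this mean by $\rho$. □

**Proof of lemma 3:** If $z\in K$, the two terms in the parentheses in (2) are nonnegative and not both zero. Thus $0<g(z)_k\le\rho<1$, which is the first claim.

Now let $y,z\in K$, and put

$$d_k=a_k(y_k-z_k)\quad(1\le k\le\ell),\qquad d_0=-\sum_k d_k=\phi(z)-\phi(y).$$

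Then $\|y-z\|=\sum_{k=0}^\ell|d_k|$. Define $d'_0,\dots,d'_\ell$ in the same way from $g(y)$ and $g(z)$. Equation (2) and the identity

$$\frac{1-y_k^2}{\phi(y)}-\frac{1-z_k^2}{\phi(z)}=-\frac{(y_k+z_k)(y_k-z_k)}{\phi(y)}+\frac{(1-z_k^2)\,d_0}{\phi(y)\phi(z)}$$

give

$$d'_k=\rho\big((1-p_k)\,d_k+q_k\,d_0\big)\qquad(1\le k\le\ell), \tag{3}$$

where

$$p_k=\frac{a_k(y_k+z_k)}{\phi(y)}\ge0,\qquad q_k=\frac{a_k^2(1-z_k^2)}{\phi(y)\phi(z)}\ge0.$$

Let $q=\sum_kq_k$. Summing (3) over $k$ and changing the sign gives

$$d'_0=\rho\Big(\sum_kp_k\,d_k+(1-q)\,d_0\Big). \tag{4}$$

We have $p_k\le1$, because $\phi(y)\ge a_k(1+y_k)$. We also have $q\le1$, because $\phi(y)\phi(z)\ge(\sum_ka_k)^2\ge\sum_ka_k^2$. So all coefficients in (3) and (4) are nonnegative, and the triangle inequality yields

$$\begin{aligned}\sum_{k=0}^\ell|d'_k|&\le\rho\Big(\sum_k(1-p_k)|d_k|+q|d_0|+\sum_kp_k|d_k|+(1-q)|d_0|\Big)\\&=\rho\sum_{k=0}^\ell|d_k|.\end{aligned}$$

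□

We use the contraction principle [1] in the following form.

**Theorem 7** *Let $C$ be a nonempty closed subset of a finite-dimensional normed space, and let $0\le r<1$. If $T:C\to C$ satisfies $\|T(y)-T(z)\|\le r\|y-z\|$ for all $y,z\in C$, then $T$ has exactly one fixed point in $C$.*

**Proof of theorem 4:** We first show that $g$ has exactly one fixed point $z^*$ in $D$, and that $z^*$ is asymptotically stable.

Suppose that all the $a_k$ are positive. By lemma 3 and theorem 7, $g$ has exactly one fixed point $z^*$ in $K$, and

$$\|g^t(z)-z^*\|\le\rho^t\,\|z-z^*\|\qquad(z\in K,\ t\ge0). \tag{5}$$

Since $z^*=g(z^*)$ is interior to $K$, (5) shows that it is asymptotically stable. By lemma 2, any fixed point $z\in D$ satisfies $z_k\ge\rho z_k$ for all $k$. It therefore lies in $K$ and equals $z^*$.

In general, a coordinate with $a_k=0$ is simply multiplied by $\rho$ in (2), and it occurs in no other coordinate of $g$. So $g$ is the direct product of two maps: the map just treated, on the positions with $a_k>0$ (if there are any), and multiplication by $\rho$, on the rest. Each has exactly one fixed point, which is asymptotically stable, and hence the same is true of $g$.

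Finally, let $x^*=\mathcal H(z^*)$. Then $m(x^*)=g(z^*)=z^*$, so $\mathcal G(x^*)=x^*$. If $x$ is any fixed point of $\mathcal G$, then $m(x)$ is fixed by $g$, and so $x=\mathcal H(m(x))=x^*$. Since $\mathcal G^{t+1}=\mathcal H\circ g^t\circ m$ with $m$ and $\mathcal H$ continuous, the asymptotic stability of $z^*$ carries over to $x^*$. □

**Proof of corollary 5:** By (1), it suffices to show that every trajectory $z(t)$ of $g$ in $D$ tends to $z^*$. Neutral coordinates tend to $0$, so we may assume that all the $a_k$ are positive. By (5), it is enough to show that the trajectory enters $K$.

Since $z_k(t+1)\ge\rho z_k(t)$, a coordinate that becomes nonnegative stays so. Suppose that $z_k(t)<0$ for all $t$. Then $\rho^tz_k(0)\le z_k(t)<0$, so $z_k(t)\to0$. But (2) gives

$$z_k(t+1)\ge\rho\left(z_k(t)+\frac{a_k\,(1-z_k(t)^2)}{\max_if_i}\right),$$

and the right side has a positive limit. This is a contradiction. □

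**Proof of corollary 6:** If $f$ is constant, both sides are zero. Otherwise we discard the neutral positions, which do not affect the average fitness. We have $\|h\|\ge2|\sum_ka_kh_k|$ for all $h$, with equality for $h\in K$. Since $m(x(0))=0\in K$, (5) gives

$$2\,|\phi(g^t(0))-\phi(z^*)|\le\|g^t(0)-z^*\|\le\rho^t\|z^*\|=2\rho^t\,|\phi(0)-\phi(z^*)|.$$

This is the first claim. The second follows from $\rho^t\le e^{-2\mu t}$. □
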